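# Causal Sum–Product: On the Identification of Causal Structure from Nearly Independent Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

The principle of *independent causal mechanisms (ICM)* has two formal versions. In the statistical version, mechanisms are independent latent variables of an exchangeable process. In the algorithmic version, the mechanisms of a single distribution share no Kolmogorov information. Either version identifies a causal graph only if the wrong factorizations violate it, and outside special models this has been assumed rather than proved. We derive it from the sum–product phenomenon. We first prove *causal sum–product theorems*. For every positive distribution of two categorical variables, the causal and anticausal dependences add up to at least a constant fraction of the information that the cause distribution passes to the effect distribution, up to a logarithmic term. This holds for the Kolmogorov complexity of one rational distribution and for the Shannon entropy of any finite mixture. We then prove an identifiability theorem. When the mechanisms are informative and nearly independent, every incompatible graph has a longer description than the causal graph, by a linear margin. Neither faithfulness nor exact independence is required. The theorem also covers linear Gaussian networks, and for binary and Gaussian networks its linear constants are explicit and independent of the graph.

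## 1 Introduction

Conditional independence tests on i.i.d. data determine a causal graph only up to Markov equivalence. One way to go further is to restrict the form of the mechanisms (Shimizu et al., 2006). Another is to invoke the ICM principle, according to which the conditionals of the causal factorization carry no information about each other.

Janzing and Schölkopf (2010), building on Lemeire and Dirkx (2006), formalized the principle with Kolmogorov complexity $K$. If $X$ causes $Y$, their postulate implies

$$K(P_X)+K(P_{Y|X})\le K(P_Y)+K(P_{X|Y})+O(1).$$

This inequality underlies causal discovery by compression (Budhathoki and Vreeken, 2017; Marx and Vreeken, 2021). It allows a tie, however, and to our knowledge ties have been excluded only in special models.

Guo et al. (2023) gave the principle a statistical meaning. Their causal de Finetti theorems describe exchangeable processes whose mechanisms are independent random variables. Their identifiability theorem assumes that the process is faithful to an unrolled graph. For two variables, this assumption already includes the failure of ICM in the reverse direction.

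Both formalizations therefore leave open whether independence in the causal direction *forces* dependence in the other. We show that it does for discretely described mechanisms, and we bound the amount from below. We make three contributions.

- **Causal sum–product theorems** (§3) show that a marginal and a conditional cannot be nearly independent in both directions, unless the effect distribution is nearly determined by the mechanism. The same inequality holds in both formalizations.
- **An identifiability theorem** (§4) shows that minimizing the total description length of the mechanisms recovers the causal DAG. In the algorithmic formalization, a single observational distribution suffices.
- **A likelihood formula for multi-environment data** (§5) shows that the dependence between mechanisms is the limiting loss of the best ICM-generative model. Such models therefore select the right graph even when ICM is violated.

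Section 6 discusses earlier work. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 The Causal Framework

We consider two classes of distributions $P$ of variables $X_1,\dots,X_d$. We call $P$ **categorical** if each variable has a finite alphabet and $P$ is strictly positive. We call $P$ **Gaussian** if it is a centred normal distribution with nonsingular covariance.

The distribution $P$ is *Markov* to a DAG $\mathcal G$ if it is the product of the *mechanisms* $\theta_i=P(X_i\mid \mathbf{PA}_i)$. The graph is *minimal* for $P$ if, in addition, each $\theta_i$ depends on each of its parents. Minimality is much weaker than faithfulness. For example, it permits the effects of different paths to cancel.

### 2.2 Exchangeability and Description Length

We use one symbol, $H$, for two measures of information. Logarithms are in base two.

**Definition 1 (The two readings).**

- In the **statistical reading**, $P$ is a random distribution with finitely many values, and $H$ is Shannon entropy. Drawing $P$ and then sampling i.i.d. from it gives an exchangeable process. Hypotheses on $P$ apply to each of its values.
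- In the **algorithmic reading**, $P$ is one distribution with rational probabilities or covariances, and $H$ is prefix Kolmogorov complexity.

In both readings, $I(u;v)=H(u)+H(v)-H(u,v)$.

Note that $H(P_X)$ measures the information in the *table* $P_X$. It is not the entropy of $X$.

We write $u\lesssim v$ for $u\le v+O(\log(2+H(P)))$. The implied constant depends only on the number of variables, their alphabets and the universal machine. The chain rule, data processing and the other basic Shannon inequalities hold for Kolmogorov complexity with this precision (Li and Vitányi, 2019).

**Definition 2 (Length and defect).** If $P$ is Markov to $\mathcal G$, put

$$\ell(\mathcal G)=\sum_i H(\theta_i),\qquad \Delta(\mathcal G)=\ell(\mathcal G)-H(P).$$

In the statistical reading, $\Delta(\mathcal G)=0$ says that the process is *ICM-generative* in the sense of Guo et al. (2023). In the algorithmic reading, $\Delta(\mathcal G)=O(1)$ is the postulate of Janzing and Schölkopf. For disjoint sets of nodes $S,S'$, subadditivity gives

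$$I(\theta_S;\theta_{S'})\lesssim\Delta(\mathcal G). \tag{1}$$

## 3 Causal Sum–Product Theorems

For a pair of variables, write

$$I_{\to}=I(P_X;P_{Y|X}),\qquad I_{\leftarrow}=I(P_Y;P_{X|Y}).$$

**Theorem 1 (Causal sum–product – binary or Gaussian effect).** *Let $P$ be a categorical distribution of $(X,Y)$ with $Y$ binary, or a Gaussian distribution with $X$ a vector and $Y$ a scalar. In both readings,*

$$H(P_Y\mid P_{Y|X})\lesssim 9\,(I_\to+I_\leftarrow).$$

The left side is the information in the effect distribution that the mechanism does not supply, and that must therefore come from the cause distribution. When ICM holds, at least a ninth of it reappears as dependence in the anticausal factorization.

If $X$ and $Y$ are dependent binary variables, or dependent Gaussian scalars, then $P_X$ and $P_Y$ determine each other given $P_{Y|X}$. The theorem then gives

$$H(P_X)\lesssim 10\,I_\to+9\,I_\leftarrow .$$

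Thus ICM can hold in both directions only if the cause distribution is simple.

As an example, let $X$ indicate an infection and $Y$ a positive test. Take $M$ populations with different prevalences and $M$ different informative tests, and pair them uniformly at random. Then $I_\to=0$ and $H(P_Y\mid P_{Y|X})=\log M$. One might try to tune the numbers so that the same $M^2$ tables are also all the pairings of some marginals $P_Y$ with some conditionals $P_{X|Y}$. Theorem 1 rules this out for large $M$: the sizes of those two lists must have product at least $M^{2+1/9-o(1)}$.

**Sums vs. products** Let $\beta=P(Y=1)$ and hold the odds ratios fixed. Replacing the mechanism moves $\beta$ by an affine map. Replacing the cause distribution multiplies the odds $\beta/(1-\beta)$ by a factor. Independence in both directions would make the set of values of $\beta$ nearly stable under both operations. A large finite set of reals cannot have both kinds of structure.

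**Extension beyond binary** The inequality holds for all alphabets, with no rank or general position assumption.

**Theorem 2 (Causal sum–product – categorical).** *For all $p,q$ there is a constant $\kappa(p,q)$ such that, for every categorical $P$ on $[p]\times[q]$ and in both readings,*

$$H(P_Y\mid P_{Y|X})\lesssim \kappa(p,q)\,(I_\to+I_\leftarrow).$$

See Appendix B for the proofs.

**Sharpness and scope** Four examples in the statistical reading delimit these theorems.

1. *The linear order is optimal.* If the mechanism is fixed, then $I_\to+I_\leftarrow\le H(P_Y)=H(P_Y\mid P_{Y|X})$. So the best constant in Theorem 1 lies between 1 and 9.
2. *Positivity is needed.* If $Y=X$, both conditionals are constant, while $P_Y$ is arbitrary.
3. *Discreteness is needed.* A Dirichlet prior makes the mechanisms independent in both directions (Geiger and Heckerman, 1997).
4. *The model matters.* Let $X\sim N(\mu,1)$ and $Y\mid X\sim N(X+\mu'-\mu,1)$, with $(\mu,\mu')$ uniform on $[M]^2$. The four factors are described by $\mu$, $\mu'-\mu$, $\mu'$ and $2\mu-\mu'$. Hence $I_\to+I_\leftarrow=O(1)$, while $H(P_Y\mid P_{Y|X})\ge\log M-1$. This family involves only sums. It shows that the theorems do not follow from general information inequalities.

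## 4 Identifiability Result

If $P$ is simple, all its factorizations are simple, and description length cannot separate them. We therefore need a measure of how informative the mechanisms are.

A *local parameter* of $\theta_i$ is a row $r=\theta_i(\cdot\mid\mathbf{pa}_i)$ in the categorical case, and the residual variance $r$ in the Gaussian case. A *constraint* on a row is an equation $\langle f,r\rangle=c$, where $f$ is a nonconstant vector. A constraint on a variance is an equation $r=c$.

**Definition 3 (Richness).** The mechanisms are **$m$-rich** if every local parameter $r$ of every node that has a child satisfies the following.

- *Statistical reading:* each fixed constraint on $r$ holds with probability at most $2^{-m}$.
- *Algorithmic reading:* each rational constraint $h$ that $r$ satisfies has $I(r;h)\ge m$.

For binary and Gaussian networks, this says that each conditional probability or residual variance has min-entropy at least $m$, or Kolmogorov complexity at least $m$ up to a constant. For larger alphabets, incompressible rows with denominator $2^n$ give $m=n-O(\log n)$. Richness concerns one local parameter at a time and imposes no relation between mechanisms.

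**Theorem 3 (Identifiability Theorem).** *Let $P$ be categorical or Gaussian. Let $\mathcal G$ be minimal for $P$, with $m$-rich mechanisms. Suppose $P$ is also Markov to a DAG $\mathcal G'$ that does not contain $\mathcal G$ as a subgraph. Then, in both readings,*

$$\ell(\mathcal G')-\ell(\mathcal G)\ \gtrsim\ \frac{m-(2\kappa+1)\,\Delta(\mathcal G)}{\kappa}.$$

*For binary and Gaussian networks one can take $\kappa=9$. For categorical networks, $\kappa$ depends only on the largest alphabet size and the largest in-degree of $\mathcal G$.*

See Appendix C for the proof.

Suppose that $m-(2\kappa+1)\Delta(\mathcal G)$ exceeds a suitable multiple of $\log(2+H(P))$. Then every Markov DAG of least length contains $\mathcal G$. Deleting the edges on which its mechanisms do not depend leaves exactly $\mathcal G$. For binary and Gaussian networks, the true mechanisms may share almost $m/19$ bits without affecting this conclusion.

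**Connection to i.i.d.** In the algorithmic reading there is only one distribution, so the theorem concerns i.i.d. data. Unrestricted tables and linear Gaussian networks are the standard examples in which Markov equivalent graphs describe the same distributions. Theorem 3 shows that the algorithmic postulate nevertheless selects one graph, for every distribution with sufficiently rich mechanisms.

## 5 Causal Structure Learning in Multi-environment Data

Suppose each environment draws its own $P$ and supplies $N$ samples. Let $\mathbb P_N$ be the law of these samples. An analyst who assumes ICM would fit, for each graph, a process with an independent prior on each mechanism. The loss in expected log-likelihood per environment is

$$\mathcal L_N(\mathcal G)=\inf_{\mathbb Q}\ \mathrm{KL}(\mathbb P_N\,\|\,\mathbb Q_N).$$

Here $\mathbb Q$ ranges over all ICM-generative processes with graph $\mathcal G$, and its priors need not be discrete.

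**Proposition 4.** *In the statistical reading, let $P$ be categorical and Markov to $\mathcal G$. Then $\mathcal L_N(\mathcal G)\to\Delta(\mathcal G)$ as $N\to\infty$.*

See Appendix D for the proof.

The margin in Theorem 3 is therefore a margin in log-likelihood per environment. When $\Delta(\mathcal G)>0$, the process has no causal de Finetti representation with graph $\mathcal G$. Comparing the fits of ICM-generative processes still favours $\mathcal G$ over every incompatible Markov graph, provided the margin is positive and the environments are large enough.

## 6 Discussion

**Causal exchangeability** Guo et al. (2023) obtain identifiability from faithfulness, and Reizinger et al. (2025) relax the requirement that every mechanism vary. Huang et al. (2020) orient edges by comparing the dependence between changing mechanisms. Dhir et al. (2024) show that Bayesian models of opposite directions can coincide only if their priors factorize both ways. Priors with densities and this property were studied by Geiger and Heckerman (1997, 2002) and by Rusakov and Geiger (2001). Those characterizations concern exact independence. Our results are inequalities for arbitrary finitely supported priors.

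**Algorithmic independence** Janzing and Schölkopf (2010) and Janzing et al. (2009) exhibit anticausal dependence in particular families. The closest earlier theorem is due to Janzing and Steudel (2010), who bound it from below for additive noise models with complex marginals. Their argument uses the special form of the model. In Theorem 2 the table is unrestricted apart from positivity.

**Relations to additive combinatorics** The proof of Theorem 1 follows the use of incidence bounds by Elekes (1997), and it is related to the theorem of Elekes and Szabó (2012). Higher-dimensional versions of that theorem, such as Bays and Breuillard (2021), assume general position, which we do not have. For Theorem 2 we combine the weak polynomial Freiman–Ruzsa theorem with bounds on unit equations. That combination is due to Chang (2009) and Mudgal (2024). Our main task is to extract small doubling from the independence of mechanisms. Li (2026) studies entropic sum–product inequalities for a real random variable. We also use conditionally independent copies as in Zhang and Yeung (1998), and the passage from entropy to complexity of Hammer et al. (2000).

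**Conclusion** For discretely described mechanisms, the asymmetry between cause and effect follows from ICM itself. The results have limits. They assume no hidden confounders, Kolmogorov complexity is not computable, and our $\kappa(p,q)$ is very large. They also concern exact parameter values. We leave a version at finite precision open, and the Dirichlet example shows that it would need further hypotheses.

## A Combinatorial Tools

We use four published results.

**Theorem A (Pach and Sharir, 1998).** Between $M$ points and $N$ simple plane curves, any two of which meet at most twice, there are $O(M^{3/5}N^{4/5}+M+N)$ incidences.

This applies to the graphs of distinct real Möbius maps, after splitting each graph into its at most two branches.

**Theorem B (Evertse et al., 2002, Theorem 1.1).** Let $c_1,\dots,c_n$ be nonzero complex numbers, and let $\Gamma\le(\mathbb C^\times)^n$ have rank at most $r$. The equation $\sum_i c_iu_i=1$ has at most $\exp((6n)^{3n}(r+1))$ solutions $u\in\Gamma$ in which no nonempty subsum vanishes.

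**Theorem C (Gowers et al., 2025, Theorem 1.3).** If a finite set $S\subset\mathbb Z^n$ has $|S+S|\le L|S|$, then some $S'\subseteq S$ with $|S'|\ge L^{-O(1)}|S|$ has affine dimension $O(\log L)$. The constants are absolute.

For finitely valued random variables in an abelian group, let $d(U,V)=H(U'-V')-\frac12H(U)-\frac12H(V)$, where $U',V'$ are independent copies of $U,V$. Then $d(U,V)\ge\frac12|H(U)-H(V)|$.

**Theorem D (Green et al., 2025, Propositions 1.2 and 1.4).** Homomorphisms do not increase $d$. Moreover, if $\delta=d(U,U)$, there is a finite nonempty set $S$ with $|S-S|\le4\cdot2^{12\delta}|S|$ and $d(U_S,U)\le6\delta+1$, where $U_S$ is uniform on $S$.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. For every finitely valued $U$ in a torsion-free abelian group, some finitely generated subgroup $\Gamma$ satisfies*

$$\operatorname{rank}\Gamma+H(U\bmod\Gamma)\le C_0\,(d(U,U)+1).$$

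*Proof.* We may work in the group generated by the values of $U$, which is some $\mathbb Z^n$. Take $\delta$ and $S$ from Theorem D. The Plünnecke–Ruzsa inequality gives $|S+S|\le2^{O(\delta+1)}|S|$. Take $S'$ from Theorem C, and let $\Gamma$ be generated by $S'-S'$. Its rank is $O(\delta+1)$.

Translates of $S'$ by elements of different cosets of $\Gamma$ are disjoint. Hence $S$ meets at most $|S+S|/|S'|=2^{O(\delta+1)}$ cosets. Applying the quotient map gives

$$H(U\bmod\Gamma)\le H(U_S\bmod\Gamma)+2d(U_S,U)=O(\delta+1).\qquad\square$$

## B Proof of Causal Sum–Product

### B.1 Reductions

**Lemma 2.** *In Theorems 1 and 2, the statistical reading implies the algorithmic reading.*

*Proof.* In this proof $K$ denotes complexity and $H$ denotes Shannon entropy. Given a rational $P$, let $\mathcal S$ be the set of rational distributions $Q$ of the same class such that:

- each of $Q_X,Q_{Y|X},Q_Y,Q_{X|Y}$ has complexity at most that of the corresponding factor of $P$;
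- $K(Q\mid Q_Y,Q_{Y|X})\le K(P\mid P_Y,P_{Y|X})$.

The set $\mathcal S$ contains $P$, and $\log|\mathcal S|=O(K(P)+1)$. It can be enumerated from five integers of size $O(K(P)+1)$. Hence $K(P)\lesssim\log|\mathcal S|$.

Let $Q$ be uniform on $\mathcal S$. The entropy of each factor of $Q$ is at most the complexity of the corresponding factor of $P$, plus one. Also $H(Q)\gtrsim K(P)$. So the statistical $I_\to+I_\leftarrow$ of $Q$ is $\lesssim$ the algorithmic $I_\to+I_\leftarrow$ of $P$. Similarly,

$$\begin{aligned}H(Q_Y\mid Q_{Y|X})&=H(Q)-H(Q_{Y|X})-H(Q\mid Q_Y,Q_{Y|X})\\&\gtrsim K(P)-K(P_{Y|X})-K(P\mid P_Y,P_{Y|X})\ \gtrsim\ K(P_Y\mid P_{Y|X}).\end{aligned}$$

Apply the statistical theorem to $Q$. $\square$

For the rest of Appendix B we use the statistical reading. Write $a=P_X$ and $b=P_Y$.

**Coordinates** Vectors are multiplied and divided coordinatewise. Let $\mathbb T_p$ be the group of positive vectors in $\mathbb R^p$ modulo scaling. It is torsion-free. A positive table can be written uniquely as

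$$P(x,y)\propto R_{xy}\,s_x\,t_y,$$

where $s\in\mathbb T_p$, $t\in\mathbb T_q$, and $R$ is a positive matrix whose first row and first column consist of ones. Put $\varphi=Rt\in\mathbb T_p$ and $\chi=R^{\mathsf T}s\in\mathbb T_q$. Then

$$a=s\varphi,\qquad b=t\chi. \tag{2}$$

In the Gaussian case, write the precision matrix as $\begin{pmatrix}s&R\\R^{\mathsf T}&t\end{pmatrix}$.

In both cases $P_{Y|X}$ is equivalent to $(R,t)$, and $P_{X|Y}$ is equivalent to $(R,s)$. Since $R$ is a function of either conditional, conditioning on $R$ preserves $H(P_Y\mid P_{Y|X})$ and does not increase $I_\to$ or $I_\leftarrow$. By concavity of the logarithm, it suffices to treat a **fixed $R$**, with constants that do not depend on $R$. We must then bound $H(b\mid t)$ in terms of

$$D=I(a;t)+I(b;s).$$

For fixed $R$, each of the pairs $(a,t)$, $(b,s)$ and $(s,t)$ determines $P$. So does $(a,b)$. Indeed, if $P$ and $P'$ share $R$, then $\log(P/P')$ has the form $f(x)+g(y)$. If they also share their marginals, then $\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)=0$. It follows that

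$$D=H(a)+H(b)+H(s)+H(t)-2H(P)=I(s;t)+I(a;b).$$

In particular,

$$I(a;t),\ I(b;s),\ I(s;t)\ \le\ D. \tag{3}$$

Let $H_0(z)$ be the logarithm of the number of values of $z$.

**Lemma 3.** *Let $z_1,\dots,z_k$ be functions of $P$, let $c_i\ge0$, and let $\Phi$ be a fixed linear combination of entropies of functions of $P$. If $\Phi\le\sum_ic_iH_0(z_i)+O(1)$ for all finitely supported laws of $P$, then $\Phi\lesssim\sum_ic_iH(z_i)$.*

*Proof.* Let $T_i$ be the negative log-probability of the value taken by $z_i$, rounded up, and let $T=(T_1,\dots,T_k)$. Each $T_i$ is a nonnegative integer with mean at most $H(z_i)+1$. Hence $H(T)=O(\log(2+H(P)))$.

Given $T$, the variable $z_i$ has at most $2^{T_i}$ values. Apply the hypothesis conditionally on $T$ and average. Conditioning changes each entropy in $\Phi$ by at most $H(T)$. $\square$

### B.2 Binary or Gaussian effect

We first define scalars $\beta,t,\chi$ and two families of maps.

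*Binary case.* Write $P(x,0)\propto s_x$ and $P(x,1)\propto s_xR_xt$, with $\sum_xs_x=1$ and $t>0$. Put $\chi=\sum_xs_xR_x$ and $\beta=P(Y=1)$, so that $\beta/(1-\beta)=t\chi$. With $k_x=R_xt/(1+R_xt)$, define

$$A_{s,t}(\beta)=(1-\beta)\sum_xs_xk_x+\frac\beta\chi\sum_xs_xR_xk_x,\qquad B_{\chi,\chi'}(\beta)=\frac{\chi\beta}{\chi\beta+\chi'(1-\beta)}.$$

*Gaussian case.* Put $\chi=R^{\mathsf T}s^{-1}R$ and $\beta=\operatorname{Var}Y$, so that $1/\beta=t-\chi$. Define

$$A_{s,t}(\beta)=\frac1t+\frac{\chi+\chi^2\beta}{t^2},\qquad B_{\chi,\chi'}(\beta)=\frac{\beta}{1+(\chi'-\chi)\beta}.$$

If $R$ makes $X$ and $Y$ independent, then $b$ is a function of $t$ and there is nothing to prove. Otherwise the following hold in both cases.

**(i)** If $P_1$ and $P_2$ have the same $a$, then $\beta_2=A_{s_1,t_2}(\beta_1)$. Indeed, $A_{s,t}$ passes a distribution of $Y$ through the conditional $P_{X|Y}$ given by $s$, and then through the conditional $P_{Y|X}$ given by $t$.

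**(ii)** If $P_0$ and $P_1$ have the same $t$, then $\beta_1=B_{\chi_1,\chi_0}(\beta_0)$.

**(iii)** For fixed $s$, with $\chi=\chi(s)$, distinct pairs $(t,\chi')$ give distinct Möbius maps $A_{s,t}\circ B_{\chi,\chi'}$.

To verify (iii), note that $A_{s,t}$ is affine with positive slope. In the binary case the slope is $\operatorname{Cov}_s(R,k)/\chi$, which is positive because $R$ is nonconstant and $k_x$ increases strictly with $R_x$. The maps $B_{\chi,\chi'}$ lie in a one-parameter group whose only affine member is the identity. So the composition determines both factors. The second factor determines $\chi'$. The first determines $t$, because $A_{s,t}(0)$ is strictly monotone in $t$.

*Proof of Theorem 1.* Write $h=H(b)$, $\tau=H(t)$ and $J=I(s;t)$. Any two of $\beta,t,\chi$ determine the third. Hence the quantity to be bounded is

$$g:=H(b\mid t)=H(\chi\mid t),$$

and also $H(t\mid s)=H(b\mid s)$. Therefore

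$$h-\tau=I(b;s)-J,\qquad H(\chi)\le g+J. \tag{4}$$

Draw a copy $P_1$ of $P$. Given $P_1$, independently draw $P_2$ from the law of $P$ given $a=a_1$, and $P_0$ from the law of $P$ given $t=t_1$. By (i) and (ii), the point $(\beta_0,\beta_2)$ lies on the graph of $A_{s_1,t_2}\circ B_{\chi_1,\chi_0}$.

Fix $s_1$. There are at most $2^{2H_0(b)}$ possible points and $2^{H_0(t)+H_0(\chi)}$ possible curves. By (iii), the curve determines $(t_2,\chi_0)$. The point then determines $t_1$. So the number of incidences bounds the number of triples $(t_1,t_2,\chi_0)$. Their conditional entropy is

$$H(t_1,t_2,\chi_0\mid s_1)=H(t\mid s)+H(t\mid a)+H(\chi\mid t)=h+\tau+g-D.$$

Let $e\ge0$ be the sum of $H_0(z)-H(z)$ over $z\in\{b,t,\chi\}$. Theorem A and (4) give

$$h+\tau+g-D\le\max\Big\{\tfrac65h+\tfrac45(\tau+g+J),\ \ 2h,\ \ \tau+g+J\Big\}+O(e+1).$$

We treat the three terms in turn, using (3) and (4) and omitting the error $O(e+1)$.

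- The first gives $g\le5D+4J+h-\tau=5D+3J+I(b;s)\le9D$.
- The second gives $g\le D+h-\tau\le2D$.
- The third gives $g\le h\le D+J\le2D$.

So $g\le9D+O(e+1)$ in every case. Lemma 3 removes $e$, and Lemma 2 gives the algorithmic reading. $\square$

### B.3 Categorical effect

We show that $\varphi$ and $\chi$ essentially lie in multiplicative groups of small rank. The linear relations between them then leave few possibilities. Constants in this subsection may depend on $p$ and $q$, but not on $R$. Put

$$n=H_0(\varphi)+H_0(\chi).$$

**Lemma 4.** *Let $W\subseteq\mathbb R^p$ be a linear subspace and let $e$ be a positive vector. A positive vector $u\in W$ is determined up to scale by the functional $\langle e/u,\cdot\rangle$ on $W$, known up to scale. In particular, $(a,\chi)$ determines $\varphi$.*

*Proof.* Given two candidates $u,v$, rescale $v$ so that the two functionals agree on $W$. Then

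$$0=\langle e/u-e/v,\ v-u\rangle=\sum_x\frac{e_x(u_x-v_x)^2}{u_xv_x},$$

so $u=v$. For the last claim take $W=\operatorname{range}R$, $e=a$ and $u=\varphi$. By (2) we have $e/u=s$, and the restriction of $\langle s,\cdot\rangle$ to $W$ is given by $\chi=R^{\mathsf T}s$. $\square$

**Lemma 5.** *There is a constant $C_1\ge1$ with the following property. Let $B$ be a positive $q\times p$ matrix, and let $\Gamma\le\mathbb T_p$ and $\Lambda\le\mathbb T_q$ be finitely generated. As $w$ ranges over a coset of $\Gamma$, the class of $Bw$ takes at most $2^{C_1(\operatorname{rank}\Gamma+\operatorname{rank}\Lambda+1)}$ values in any coset of $\Lambda$.*

*Proof.* Absorb representatives of both cosets into $B$, and put $r=\operatorname{rank}\Gamma+\operatorname{rank}\Lambda$. Normalize $w_1=1$. For each $y$, it suffices to count the values of $\rho=(Bw)_y/(Bw)_1$. We have

$$\sum_xB_{yx}w_x-\sum_xB_{1x}\,\rho w_x=0,$$

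and $(w,\rho w)$ lies in a fixed subgroup of $(\mathbb R^\times)^{2p}$ of rank at most $r$.

Partition the $2p$ terms into minimal vanishing subsums. There are $O(1)$ possible partitions. Fix one, and divide each block by one of its terms. By Theorem B, the ratios of terms within blocks have $2^{O(r+1)}$ possible values altogether.

These ratios determine $\rho$. The block of each positive term $w_x$ contains some negative term $\rho w_{x'}$, so $\rho w_{x'}/w_x$ is known. The map $x\mapsto x'$ has a cycle, of length $l\ge1$ say. The product of the known ratios around this cycle is $\rho^l$, and $\rho>0$. $\square$

**A random walk on cause distributions** Let $a_0$ have the law of $a$. At step $j$, draw $(s_j,t_j)$ from the law of $(s,t)$ given $a=a_{j-1}$. Then draw $t_j'$ from the law of $t$ given $s=s_j$. Put $\varphi_j=Rt_j$, $\varphi_j'=Rt_j'$, $\chi_j=R^{\mathsf T}s_j$, and

$$a_j=s_j\varphi_j'=a_{j-1}\,\varphi_j'/\varphi_j .$$

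Both $(s_j,t_j)$ and $(s_j,t'_j)$ have the law of $(s,t)$. The chain $(a_j)$ is stationary and reversible, because $a_{j-1}$ and $a_j$ are i.i.d. given $s_j$.

Write $Z_j=(\varphi_j,\varphi_j')$. By (3) and data processing,

$$I(a_0;\varphi_1)\le D,\qquad I(a_0,\varphi_1;\varphi_1')\le I(s;t)\le D.$$

Hence $I(a_{j-1};Z_j)\le2D$. The earlier history affects $Z_j$ only through $a_{j-1}$, so the chain rule gives

$$I(a_0;Z_1,\dots,Z_k)\le2kD,\qquad I(a_0,\varphi_1;\ \varphi_1',Z_2,\dots,Z_k)\le2kD. \tag{5}$$

Put $f(k)=H(a_k\mid a_0)$. In the next lemma it is essential that the coefficient of $n$ does not grow with $k$.

**Lemma 6.** $f(k)\le(p+1)n+O_k(D+1)$.

*Proof.* Let $M=2kp$. From $a_0$, run $M+1$ conditionally independent walks of length $k$, with endpoints $e_0,\dots,e_M$. By stationarity, $f(k)=H(a_0\mid e_0)$. Let $Z$ list the pairs $Z_j$ of walks $1,\dots,M$. By conditional independence and (5),

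$$I(a_0;Z\mid e_0)\le I(a_0;Z)\le2MkD. \tag{6}$$

Represent each $\varphi_j$ and $\varphi'_j$ by the vector whose coordinates sum to one. For walk $i$, the vector $G_i=\prod_j\varphi_j'/\varphi_j$ then represents $e_i/a_0$. Let $W=\operatorname{span}(G_1,\dots,G_M)$, which is a function of $Z$. Among $M+1$ vectors in $\mathbb R^p$, at most $p$ lie outside the span of the others. By exchangeability,

$$\Pr(G_0\notin W)\le p/(M+1).$$

For step $j$ of walk $i\ge1$, put

$$g_j=\frac{\varphi_1'\cdots\varphi_{j-1}'}{\varphi_1\cdots\varphi_j},\qquad U_{ij}=\{w\in\mathbb R^p:\ R^{\mathsf T}(g_jw)\in\mathbb R\chi_j\}.$$

The vector $g_j$ represents $s_j/a_0$, so the subspace $U_{ij}$ contains $a_0$. The intersection $U$ of all the $U_{ij}$ is already the intersection of at most $p$ of them. Given $Z$, each $U_{ij}$ is specified by its indices and one value of $\chi$. So given $Z$ there are at most $(Mk2^n)^p$ possibilities for $U$.

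Now let $w\in U$ be positive. Along walk $i$, telescoping gives

$$\frac{\langle w,G_i\rangle}{\langle w,\mathbf 1\rangle}=\prod_{j=1}^k\frac{\langle g_jw,\varphi_j'\rangle}{\langle g_jw,\varphi_j\rangle}.$$

Both $\varphi_j$ and $\varphi_j'$ lie in the range of $R$. So the $j$-th factor depends on $w$ only through the class of $R^{\mathsf T}(g_jw)$, which is $\chi_j$. The left side is therefore the same for all positive $w\in U$. Thus $(U,Z)$ determines the functional $\langle a_0,\cdot\rangle$ on $W$ up to scale.

If $G_0\in W$, Lemma 4 with $e=e_0$ and $u=G_0$ shows that $(U,Z,e_0)$ determines $a_0$. If $G_0\notin W$, there are still at most $2^{2kn}$ possibilities for $a_0$ given $e_0$. Hence

$$H(a_0\mid e_0,Z)\le1+p\big(n+\log(Mk)\big)+\frac{p}{M+1}\,2kn\le(p+1)n+O_k(1).$$

Adding (6) proves the lemma. $\square$

**Lemma 7.** *For every $\eta>0$ there are finitely generated subgroups $\Gamma(a)\le\mathbb T_p$, one for each value of $a$, such that*

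$$\mathbb E\operatorname{rank}\Gamma(a)+H(\varphi\bmod\Gamma(a)\mid a)\le\eta n+O_\eta(D+1).$$

*Proof.* Let $L=\lceil C_0(p+1)/\eta\rceil$. By telescoping and Lemma 6, some $k\in\{1,2,4,\dots,2^{L-1}\}$ satisfies

$$f(2k)-f(k)\le f(2^L)/L\le\eta n/C_0+O_\eta(D+1).$$

Let $\delta(z)=d(V,V)$, where $V$ has the law of $a_k$ given $a_0=z$. Let $e_0,e_1$ be the endpoints of two conditionally independent walks of length $k$ from $a_0$. By reversibility, $(e_0,e_1)$ has the law of $(a_0,a_{2k})$. The ratio $a_{2k}/a_0$ is a function of $Z_1,\dots,Z_{2k}$, so (5) gives

$$\mathbb E\,\delta(a_0)=H(e_1/e_0\mid a_0)-f(k)\le H(a_{2k}/a_0)-f(k)\le f(2k)-f(k)+4kD.$$

Apply Lemma 1 for each value of $a_0$. This gives subgroups with

$$\mathbb E\operatorname{rank}\Gamma(a_0)+H(a_k\bmod\Gamma(a_0)\mid a_0)\le\eta n+O_\eta(D+1).$$

Finally, write $a_k=a_0\,\Xi/\varphi_1$, where $\Xi$ is a function of $(\varphi_1',Z_2,\dots,Z_k)$. Given $(a_0,\Xi)$, the cosets of $a_k$ and $\varphi_1$ determine each other. By the second bound in (5),

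$$H(\varphi_1\bmod\Gamma(a_0)\mid a_0)\le H(a_k\bmod\Gamma(a_0)\mid a_0)+2kD.$$

The pair $(a_0,\varphi_1)$ has the law of $(a,\varphi)$. $\square$

*Proof of Theorem 2.* Apply Lemma 7 with $\eta=1/(8C_1)$. Apply it again with $X$ and $Y$ interchanged, obtaining subgroups $\Lambda(b)\le\mathbb T_q$ for $\chi$.

Draw $b'$ from the law of $b$ given $\chi$, conditionally independently of $P$. Then $(\chi,b')$ has the law of $(\chi,b)$, and $I(P;b')=I(\chi;b)\le D$. By (3) and Lemma 4,

$$H(\varphi)=I(\varphi;a)+I(\varphi;b'\mid a)+H(\varphi\mid a,b')\le2D+H(\chi\mid a,b').$$

By (2), $\chi=R^{\mathsf T}\operatorname{diag}(a)\,(1/\varphi)$. So Lemma 5 applies once $a$, $b'$ and the two cosets are given. This yields

$$\begin{aligned}H(\chi\mid a,b')&\le H(\varphi\bmod\Gamma(a)\mid a)+H(\chi\bmod\Lambda(b')\mid b')\\&\qquad+C_1\,\mathbb E\big[\operatorname{rank}\Gamma(a)+\operatorname{rank}\Lambda(b')+1\big]\\&\le n/4+O(D+1).\end{aligned}$$

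Thus $H(\varphi)\le n/4+O(D+1)$. By symmetry the same bound holds for $H(\chi)$. Adding them gives

$$H(\varphi)+H(\chi)\le\tfrac12\big(H_0(\varphi)+H_0(\chi)\big)+O(D+1).$$

Lemma 3 replaces $H_0$ by $H$. Rearranging gives $H(\varphi)+H(\chi)\lesssim\kappa(p,q)D$ for a constant $\kappa(p,q)$. By (2), $H(b\mid t)\le H(\chi)$. This proves the statistical reading, and Lemma 2 gives the algorithmic one. $\square$

## C Proof of Identifiability Result

**Reduction to a pair** Fix a topological order of $\mathcal G'$. It is not a topological order of $\mathcal G$. Otherwise both mechanisms of each node would equal its conditional given all predecessors, and minimality would give $\mathcal G\subseteq\mathcal G'$.

Let $j$ be the first node in this order that has a $\mathcal G$-parent not preceding it. Let $C$ be the set of its predecessors. Then $C$ is ancestral in $\mathcal G$, and $A=\mathbf{PA}^{\mathcal G}_j\setminus C$ is nonempty.

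In the categorical case, let $c$ be the first configuration of $X_C$ for which $\theta_j(\cdot\mid x_A,c)$ depends on $x_A$. It exists by minimality, is a function of $\theta_j$, and carries $O(1)$ bits. In the Gaussian case let $c=0$. Define

$$Q=\text{the law of }(X,Y):=(X_A,X_j)\text{ given }X_C=c.$$

Write $\theta'_i$ for the mechanisms of $\mathcal G'$. Given $c$, we have:

- $Q_X$ is a function of the $\theta_i$ with $i\ne j$, because $j$ is not a $\mathcal G$-ancestor of $A\cup C$;
- $Q_{Y|X}$ is a function of $\theta_j$;
- $Q_Y$ is a function of $\theta'_j$;
- $Q_{X|Y}$ is a function of the $\theta'_i$ with $i$ after $j$.

By (1) and Theorem 1 or 2,

$$H(Q_Y\mid\theta_j)\lesssim H(Q_Y\mid Q_{Y|X})\lesssim\kappa\,\big(\Delta(\mathcal G)+\Delta(\mathcal G')\big). \tag{7}$$

The constant $\kappa$ is as stated in the theorem, because $|A|$ is at most the in-degree of $j$.

**The effect distribution constrains a local parameter** Number the nodes outside $C$ as $1,2,\dots$ in a topological order of $\mathcal G$, and keep the name $j$ for our node. We claim that for some $i<j$ that has a child, a constraint satisfied by a local parameter of $\theta_i$ can be computed from $Q_Y$, $\theta_{>i}$ and $O(1)$ further bits. The claim holds for every tuple of mechanisms in which $\theta_j$ depends on all its parents.

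*Categorical case.* Choose $y$ such that $F_{j-1}(x_{<j})=\theta_j(y\mid x_A,c)$ is nonconstant. With $x_C=c$, define

$$F_{i-1}(x_{<i})=\sum_{x_i}\theta_i(x_i\mid\mathbf{pa}_i)\,F_i(x_{\le i}),\qquad i=j-1,\dots,1.$$

Given $y$, the function $F_i$ is computable from $\theta_{>i}$. Also $F_0=Q_Y(y)$.

Take the least $i$ for which $F_i$ is nonconstant. Then $F_{i-1}$ is identically $Q_Y(y)$. For some $x_{<i}$ the vector $F_i(x_{<i},\cdot)$ is nonconstant, since otherwise $F_i=F_{i-1}$. In particular $i$ has a child. The corresponding row $r$ of $\theta_i$ satisfies the constraint

$$\langle F_i(x_{<i},\cdot),\,r\rangle=Q_Y(y).$$

*Gaussian case.* Let $\omega_l$ be the residual variance of node $l$, and let $\tau_l$ be its total effect on $X_j$, with $\tau_j=1$. Then $\tau_l$ is a function of $\theta_{>l}$, and $Q_Y$ has variance $\sum_{l\le j}\tau_l^2\omega_l$. The last node of $A$ reaches $j$ only through its direct edge, so its total effect is nonzero. For the least $i$ with $\tau_i\ne0$, we have $i<j$, and the variance formula can be solved for $\omega_i$. This proves the claim.

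**Using richness** We now show that

$$m\lesssim\Delta(\mathcal G)+H(Q_Y\mid\theta_j). \tag{8}$$

In the algorithmic reading, let $r$ and $h$ be the local parameter and the constraint given by the claim. Since $\theta_{>i}$ includes $\theta_j$, inequality (1) gives

$$m\le I(r;h)\lesssim I(\theta_i;\ Q_Y,\theta_{>i})\lesssim\Delta(\mathcal G)+H(Q_Y\mid\theta_j).$$

In the statistical reading, let $\pi$ be the joint law of the mechanisms and $\pi^\otimes$ the product of its marginals. Then $\mathrm{KL}(\pi\|\pi^\otimes)=\Delta(\mathcal G)$. Under $\pi^\otimes$, each $\theta_i$ is independent of $\theta_{>i}$. The claim, richness and a union bound over the $O(1)$ bits give

$$\pi^\otimes(Q_Y=v\mid\theta_j)=O(2^{-m})\quad\text{for every }v.$$

Let $w=\pi(Q_Y\mid\theta_j)$, regarded as a function of the mechanisms. Since $\sum_v\pi(v\mid\theta_j)=1$, we have $\mathbb E_{\pi^\otimes}w=O(2^{-m})$. Jensen's inequality gives

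$$-H(Q_Y\mid\theta_j)=\mathbb E_\pi\log w\le\mathrm{KL}(\pi\|\pi^\otimes)+\log\mathbb E_{\pi^\otimes}w\le\Delta(\mathcal G)-m+O(1).$$

This proves (8).

Combining (7) and (8), we obtain

$$m\lesssim(\kappa+1)\Delta(\mathcal G)+\kappa\Delta(\mathcal G').$$

Since $\Delta(\mathcal G')-\Delta(\mathcal G)=\ell(\mathcal G')-\ell(\mathcal G)$, Theorem 3 follows. $\square$

## D Proof of the Likelihood Formula

Choose the true marginal laws of the mechanisms as priors. Data processing then gives $\mathcal L_N(\mathcal G)\le\Delta(\mathcal G)$.

For the converse, let $P$ take the distinct values $P^l$ with probabilities $w_l>0$ and mechanisms $\theta_i^l$. For each $i$, choose disjoint neighbourhoods $V_i(\theta)$ of the distinct values $\theta$ of $\theta_i$. Choose $\varepsilon>0$ so small that the $2\varepsilon$-balls around the tables $P^l$ are disjoint and consist of positive tables. Shrink $\varepsilon$ further so that every table in the $l$-th ball has its $i$-th mechanism in $V_i(\theta_i^l)$.

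Let $E_l$ be the event that the empirical table of the $N$ samples lies within $\varepsilon$ of $P^l$. Then $\mathbb P_N(E_l)\to w_l$. If $\mathbb Q$ has priors $\nu_i$, Hoeffding's inequality gives

$$\mathbb Q_N(E_l)\le\prod_i\nu_i\big(V_i(\theta_i^l)\big)+o(1),$$

uniformly in the priors.

Take nearly optimal processes $\mathbb Q$ along a sequence of $N$ that realizes $\liminf_N\mathcal L_N(\mathcal G)$. Pass to a subsequence on which the finitely many numbers $\nu_i(V_i(\theta))$ converge, say to $q_i(\theta)$. Then $\sum_\theta q_i(\theta)\le1$. Data processing, lower semicontinuity of relative entropy and Gibbs' inequality give

$$\liminf_N\mathcal L_N(\mathcal G)\ge\sum_lw_l\log\frac{w_l}{\prod_iq_i(\theta_i^l)}\ge\sum_iH(\theta_i)-H(P)=\Delta(\mathcal G).\qquad\square$$
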